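\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bias and concentration inequalities of MLE and robust regression\\ with convex nonsmooth losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-sample expansions of the maximum likelihood estimator (MLE) usually rest on third derivatives of the log-likelihood. We show that concavity can replace them. Take $n$ i.i.d. observations from a correctly specified $d$-parameter model with positive densities. Suppose that the log-likelihood is concave and that its increments near the true parameter are sub-exponential ($\alpha=1$) or sub-Gaussian ($\alpha=2$) in the Fisher metric. Put $\lambda=(\log n)^{1/\alpha}$ and let $n\gtrsim\lambda^2(d+\log n)$. After an exponentially unlikely event is discarded, the bias of the MLE is $O(\lambda d/n)$. Neither $d$ nor $\lambda$ can be dropped in general. Each fixed contrast satisfies an exponential inequality with the Cram\'er--Rao leading term, and is asymptotically normal if $\lambda^2d^2=o(n)$. The bias bound and the underlying expansion hold with $\lambda=1$ for convex Lipschitz regression losses, given a sub-exponential design and a smooth, nondegenerate risk. Under these conditions, contrasts in quantile regression are asymptotically normal when $d^2=o(n)$, whereas the classical requirement is $d^3\log^2n=o(n)$.
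\end{abstract}

\section{Introduction}

Let $X,X_1,\dots,X_n$ be i.i.d., let $\Theta\subset\R^d$ be convex, and let $l(x,\theta)$ be a finite, jointly measurable loss that is convex in $\theta$. We study any measurable choice of
\begin{equation}\label{eq:est}
\widehat\theta\in\mathop{\arg\min}_{\theta\in\Theta}\ \sum_{i=1}^n l(X_i,\theta).
\end{equation}
This is the MLE when $l(x,\theta)=-\log p(x,\theta)$ and $X$ has density $p(\cdot,\theta^*)$. For $d=1$ and strongly convex $l$, Miao \cite{Miao} and Yang, Liu and Wei \cite{YLW} proved exponential inequalities for $\widehat\theta-\E\widehat\theta$. As \cite{YLW} points out, inference about $\theta^*$ also needs the bias $\E\widehat\theta-\theta^*$. There it is taken from the asymptotic formula of \cite{Mardia}, which involves third derivatives and an unspecified $o(1/n)$. We ask whether convexity and a tail condition already control the bias at finite $n$, and for how many parameters the error is still governed by the Fisher information.

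For smooth likelihoods the benchmark is $d^2\ll n$; see \cite{Portnoy,HeShao} and, for finite-sample expansions, \cite{Spokoiny}. For convex losses with kinks, the theory in fixed dimension is classical \cite{Niemiro}, but in growing dimension there is a gap. The usual method bounds the Euclidean norm of the remainder in the linear expansion of $\widehat\theta$ by about $(d/n)^{3/4}$. This is $o(n^{-1/2})$ only if $d^3\ll n$. For quantile regression with a general design, the best condition known to us is accordingly $d^3\log^2n=o(n)$; see \cite{Welsh,HeShao,PanZhou}. In \cite{HPTZ} it is relaxed to $d^{8/3}=o(n)$ for a different, smoothed estimator. More is known under special structure, such as locally supported bases \cite{CVC} or errors independent of the design \cite{ElK,Bai}. In particular, \cite{Bai} finds a bias of order $d/n$ in quantile regression with Gaussian design and $d$ proportional to $n$.

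This article closes the gap between the exponents $3$ and $2$ for the unmodified estimator \eqref{eq:est}, when the loss has sub-exponential increments. The contributions are as follows.
\begin{itemize}
\item For a correctly specified model with concave log-likelihood and sub-exponential or sub-Gaussian increments, Theorem \ref{thm:mle} bounds the bias by $C\lambda d/n$, outside an exponentially unlikely event. It also bounds the remainder in each fixed direction by $d/n+d^{1/4}n^{-3/4}$, up to logarithms. No smoothness of the likelihood or of the risk is assumed.
\item Proposition \ref{prop:sharp} shows that the exponent $2$ is optimal for sub-exponential increments. It also shows that for $d=1$ the worst-case bias has exact order $(\log n)^{1/\alpha}/n$.
\item Theorem \ref{thm:gen} treats general convex losses under conditions on their mean curvature. For robust regression with sub-exponential design and smooth, nondegenerate risk, it removes the factor $\lambda$ and needs no moment of the response (Corollary \ref{cor:reg}).
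\end{itemize}

The proofs replace $\widehat\theta$ by a Gibbs measure. Its temperature is low enough that it stays within about $d/n$ of $\widehat\theta$, and high enough that one observation changes its density only by a moderate factor. Several ingredients are borrowed. The stability of Gibbs measures, and its use for generalization, come from differential privacy \cite{MT,Dwork}. Removing observations and taking two replicas are devices of the cavity method \cite{Talagrand,ElK}. Lemma \ref{lem:gibbs}(a) is a standard fact of the kind used in \cite{KV}. The passage from a covariance bound to a tail bound follows the idea of \cite{Chatterjee}.

\textbf{Notations}. We write $|\cdot|$ for the Euclidean norm, $\|v\|_A=(v^\top Av)^{1/2}$, $\|\zeta\|_p=(\E|\zeta|^p)^{1/p}$ and $\|\zeta\|_{\psi_\alpha}=\inf\{s>0:\E e^{(|\zeta|/s)^\alpha}\le2\}$. For a measure $\pi$, $\pi(f)=\int f\,d\pi$ and $\pi(f;A)=\pi(f1_A)$; $\E[\zeta;A]$ has the same meaning. The subgradient of least norm is $\dot l(x,\theta)$. We put $g(x)=\dot l(x,\theta^*)$ and $Z=n^{-1}\sum_ig(X_i)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Always $n\ge3$. Positive constants $c,C,c_0,C_0,\dots$ depend only on the constant $K$ in the assumptions, and unnumbered ones may change from line to line.

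\section{From MLE to robust regression}

\subsection{Non-asymptotic results of MLE}

Let $l=-\log p$, and fix $\alpha\in\{1,2\}$ and $K\ge1$. We assume:
\begin{itemize}
\item[(C.1)] The densities $p(\cdot,\theta)$ are positive, $l(x,\cdot)$ is convex, and $X$ has density $p(\cdot,\theta^*)$ with $\theta^*$ interior to $\Theta$. The Fisher information $I=\E\, g(X)g(X)^\top$ is finite and nonsingular.
\item[(C.2)] $\Theta$ contains the ball $\|\theta-\theta^*\|_I\le1/K$, and $\|l(X,a)-l(X,b)\|_{\psi_\alpha}\le K\|a-b\|_I$ for all $a,b$ in this ball.
\end{itemize}
For $u\in\R^d\setminus\{0\}$ and $t\ge1$, put
\[
\sigma_u^2=u^\top I^{-1}u,\qquad d_t=d+t+\log n,\qquad
\varepsilon_n(t)=\frac{\lambda d_t}{n}+\sqrt{\frac{\lambda t}{n}}\Big(\frac{d_t}{n}\Big)^{1/4}.
\]
Let $\mathcal E$ be the event that the minimum in \eqref{eq:est} is attained and $\|\widehat\theta-\theta^*\|_I\le1$.

\begin{theorem}[Bias and expansion of MLE]\label{thm:mle}
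Assume {\rm(C.1)} and {\rm(C.2)}, and let $\lambda=(\log n)^{1/\alpha}$.

{\rm(i)} If $\lambda^2(d+\log n)\le cn$, then $\pr(\mathcal E)\ge1-2e^{-cn/\lambda^2}$ and
\begin{equation}\label{eq:bias}
\big\|\E[\widehat\theta-\theta^*;\mathcal E]\big\|_I\le C\lambda d/n .
\end{equation}

{\rm(ii)} If $t\ge1$ and $\lambda^2d_t\le cn$, then for each fixed $u$, with probability at least $1-e^{-t}$, the MLE exists and
\begin{equation}\label{eq:exp}
\big|u^\top(\widehat\theta-\theta^*+I^{-1}Z)\big|\le C\sigma_u\,\varepsilon_n(t).
\end{equation}
\end{theorem}

\textbf{Remark 1.} Some event like $\mathcal E$ is needed, since in logistic regression the MLE can fail to exist. Suppose that the MLE exists and, as in \cite{YLW}, that $l(x,\cdot)$ is strongly convex, say with constant $c_H$ for the norm $\|\cdot\|_I$. Then $\|\widehat\theta-\theta^*\|_I\le2\|I^{-1}Z\|_I/c_H$. By the Cauchy--Schwarz inequality, $\mathcal E$ can be deleted from \eqref{eq:bias} at the additive cost $Cc_H^{-1}e^{-cn/\lambda^2}$.

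\begin{corollary}[Oracle inequality and normal approximation]\label{cor:oracle}
Under the conditions of Theorem \ref{thm:mle}{\rm(ii)}, with probability at least $1-3e^{-t}$,
\[
|u^\top(\widehat\theta-\theta^*)|\le\sigma_u\Big(\sqrt{2t/n}+C\varepsilon_n(t)\Big).
\]
If those conditions hold for $t=\log n$, then
\[
\sup_{s\in\R}\big|\pr\{\sqrt n\,u^\top(\widehat\theta-\theta^*)\le s\sigma_u\}-\Phi(s)\big|\le C\sqrt n\,\varepsilon_n(\log n).
\]
For fixed $K$ the last bound tends to zero when $d^2(\log n)^{2/\alpha}=o(n)$.
\end{corollary}

The next result shows that both factors in \eqref{eq:bias} occur.

\begin{proposition}\label{prop:sharp}
There are sequences of models satisfying {\rm(C.1)} and {\rm(C.2)}, with an absolute constant $K$ and for all large $n$, such that:

{\rm(a)} for $\alpha=1$ and $d/\sqrt n\to b\in(0,\infty)$, the left side of \eqref{eq:bias} is at least $cd/n$, and for some $u$ the law of $\sqrt n\,u^\top(\widehat\theta-\theta^*)/\sigma_u$ tends to $N(b/\sqrt2,1)$;

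{\rm(b)} for $\alpha\in\{1,2\}$ and $d=1$, the event $\mathcal E$ is sure and $\E\widehat\theta-\theta^*=(\frac1{16}+o(1))(\log n)^{1/\alpha}/n$.
\end{proposition}

\textbf{Remark 2.} By (b), the classical order $1/n$ of the bias is not uniform under tail conditions alone. We do not claim that the product $\lambda d$ is attained for every $d$. Apart from the leading term in Corollary \ref{cor:oracle}, our constants are not optimized.

\subsection{Convex M-estimators and robust regression}

Now let $l$ be a general convex loss. Take affine coordinates in which $\theta^*=0$, and put $L(\theta)=\E[l(X,\theta)-l(X,0)]$. Derivatives are replaced by the midpoint gap and the slope,
\[
J_x(a,b)=l(x,a)+l(x,b)-2l\big(x,\tfrac{a+b}2\big)\ge0,\qquad G_x(a,b)=\frac{|l(x,a)-l(x,b)|}{|a-b|},
\]
with $G_x(a,a)=0$. We omit the subscript when $x=X$. Let $\lambda\ge K\ge1$, and let $\Theta$ contain $\mathbb B=\{|\theta|\le1/\lambda\}$. We assume, for all points of $\mathbb B$:
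\begin{itemize}
\item[(A.1)] $\E g(X)=0$ and $\E e^{G(a,b)/K}\le2$.
\item[(A.2)] $\E J(a,b)\ge|a-b|^2/K$ if $|a-b|\ge1/n$.
\item[(A.3)] $\E\big[J(a,b)\,e^{G(a',b')/\lambda}\big]\le K(|a-b|^2+n^{-2})$.
\item[(A.4)] $\big|s^{-1}\{L(\theta+su)-L(\theta)\}-\ip\theta u\big|\le K(s+\lambda|\theta|^2)$ if $|u|=1$ and $s\ge1/n$.
\end{itemize}
Condition (A.4) normalizes the curvature of the risk at $0$ to be the identity. In (A.3), $\lambda$ bounds the typical slope of those observations that carry the curvature. For a loss with kinks, these are the rare observations with a kink between $a$ and $b$.

\begin{theorem}\label{thm:gen}
Under {\rm(A.1)--(A.4)}, statements {\rm(i)} and {\rm(ii)} of Theorem \ref{thm:mle} hold for the estimator \eqref{eq:est}, with the present $\lambda$ and with the identity matrix in place of $I$.
\end{theorem}

In regression the conditions hold with bounded $\lambda$. Let $X=(W,Y)$, $\Theta=\R^d$ and $l(X,\theta)=\phi(Y,W^\top\theta)$, where $\phi(y,\cdot)$ is convex and $1$-Lipschitz. Huber's loss and the quantile loss are examples. Put $m_w(s)=\E[\phi(Y,s)-\phi(Y,0)\mid W=w]$.

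\begin{corollary}[Robust regression]\label{cor:reg}
Suppose that $\|W^\top u\|_{\psi_1}\le K$ for all unit vectors $u$, and that $m_w''$ exists, is bounded by $K$ and is $K$-Lipschitz. Let $\theta^*$ minimize $\E m_W(W^\top\theta)$, and suppose that all eigenvalues of $H=\E[m_W''(W^\top\theta^*)WW^\top]$ are at least $1/K$. Then {\rm(i)} and {\rm(ii)} of Theorem \ref{thm:mle} hold with $\lambda=1$ and with $H$ in place of $I$.

For quantile regression at a fixed level $\tau\in(0,1)$, $m_w''$ is the conditional density of $Y$. In this case, if $K$ is fixed and $d^2=o(n)$, then for any deterministic $u=u_n\ne0$,
\[
\frac{\sqrt n\,u^\top(\widehat\theta-\theta^*)}{\|u^\top H^{-1}g(X)\|_2}\ \longrightarrow\ N(0,1)\quad\text{in distribution}.
\]
\end{corollary}

\textbf{Remark 3.} The errors may be heteroscedastic and need no moments. The linear model may be misspecified, and the coordinates of $W$ may be dependent. Heavy-tailed designs are not covered.

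\section{Proofs}

Assume (A.1)--(A.4) until Theorem \ref{thm:gen} is proved. Put $\Omega=\{|\theta|\le1/(8\lambda)\}$. Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^d$ points. Its convex hull contains the ball of radius $1/2$. We first record three consequences of convexity.

\emph{Subgradients.} At an interior point $\theta$ of $\mathbb B$, we have $|\ip{\dot l(x,\theta)}v|\le\max_\pm G_x(\theta\pm sv,\theta)$ for unit $v$ and small $s$. So the exponential bounds in (A.1) and (A.3) hold with $|\ip{\dot l(X,\theta)}v|$ in place of $G$, after their right sides are doubled.

\emph{Lipschitz constant.} On $\frac12\mathbb B$ we have $|l(x,\theta)-l(x,0)|\le\lambda^{-1}\max_{v\in\mathcal N}G_x(v/\lambda,0)$. Hence the Lipschitz constant of $l(x,\cdot)$ on $\frac14\mathbb B$ satisfies $\Lip(x)\le8\max_{v\in\mathcal N}G_x(v/\lambda,0)$, and $\|\Lip(X)\|_2\le Cd$. For $k\ge2d$, the indicator of $\{\Lip(X)>16\lambda k\}$ is at most $e^{-2k}\sum_{v\in\mathcal N}e^{G(v/\lambda,0)/\lambda}$, and $5^d\le e^k$. Therefore
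\begin{equation}\label{eq:lip}
\begin{gathered}
\pr\{\Lip(X)>16\lambda k\}\le2e^{-k},\\
\E[J(a,b);\Lip(X)>16\lambda k]\le Ke^{-k}(|a-b|^2+n^{-2}).
\end{gathered}
\end{equation}

\emph{Difference quotients.} The function $B_x(\theta)=l(x,\theta)-l(x,0)-\ip{g(x)}\theta$ is convex. For a unit vector $u$, put
\[
q_s(x,\theta)=\frac{l(x,\theta+su)-l(x,\theta)}s-\ip{g(x)}u=\frac{B_x(\theta+su)-B_x(\theta)}s .
\]
Difference quotients of a convex function are monotone, so for $0<s\le r$,
\begin{equation}\label{eq:q}
0\le B_x(\theta)\le J_x(\theta,-\theta),\qquad |q_s(x,\theta)|\le\frac{B_x(\theta+ru)+B_x(\theta-ru)}r .
\end{equation}

For a continuous convex function $F$ on $\Omega$, let $z$ be its minimizer of least norm, and put $\xi=F-F(z)$. Its Gibbs measure $\pi$ at inverse temperature $\beta$ is the probability on $\Omega$ with density proportional to $e^{-\beta F}$.

\begin{lemma}\label{lem:gibbs}
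{\rm(a)} $\pi(e^{\beta\xi/2})\le2^d$.

{\rm(b)} Let $k\ge d$, $A=\{\beta\xi\le3k\}$ and $D=\max_{\theta\in A}|\theta-z|$. Then
\[
\pi^{\otimes2}\{(\theta,\theta')\in A^2:|\theta-\theta'|\ge D/2\}\ge e^{-5k}.
\]
\end{lemma}

\begin{proof}
(a) Since $\xi((\theta+z)/2)\le\xi(\theta)/2$, a change of variables gives $\int_\Omega e^{-\beta\xi/2}\le2^d\int_\Omega e^{-\beta\xi}$.

(b) By (a) and Markov's inequality, $\pi(A)\ge1/2$. Choose $a\in A$ with $|a-z|=D$. By symmetry, the pairs $(\eta,\eta')\in A^2$ with $\ip{\eta-\eta'}{a-z}\ge0$ have mass at least $1/8$. The map $(\eta,\eta')\mapsto(\frac{\eta+a}2,\frac{\eta'+z}2)$ sends them into the set in (b). Its Jacobian is $4^{-d}$, and by convexity it multiplies the density by at least $e^{-3k/2}$. Finally, $4^{-d}e^{-3k/2}/8\ge e^{-5k}$.
\end{proof}

The next lemma gives quadratic growth at the empirical minimizer. A union bound over the possible locations of the minimizer would lose a logarithm, so we use two replicas.

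\begin{lemma}\label{lem:growth}
Let $F=\sum_{i\le m}l(X_i,\cdot)$ with $m\in\{n-1,n\}$, and let $k\ge d$ be an integer.

{\rm(a)} With probability at least $1-e^{-k}$,
\begin{equation}\label{eq:growth}
\xi(\theta)\ge c_0n|\theta-z|^2\quad\text{for all }\theta\in\Omega\text{ with }|\theta-z|>C_0\lambda k/n .
\end{equation}

{\rm(b)} Let also $\lambda^2k\le c_1n$. With probability at least $1-2e^{-k}$, \eqref{eq:growth} holds, $|z|\le C_1\sqrt{k/n}$, and the minimizers of $F$ over $\Theta$ are exactly its minimizers over $\Omega$.
\end{lemma}

\begin{proof}
\textbf{Step 1}. Fix $\rho\ge4/n$ and put $\beta=1/(4K\lambda\rho)$. Let $D=D(k,\rho)$ be as in Lemma \ref{lem:gibbs}(b), so that $A=\{\xi\le12K\lambda k\rho\}$. We show that
\begin{equation}\label{eq:shell}
\pr\{\rho/2<D\le\rho\}\le\big(C\lambda k/(n\rho)\big)^k .
\end{equation}
Draw $k$ further observations $\widetilde X_1,\dots,\widetilde X_k$. Put $\widetilde F=\sum_il(\widetilde X_i,\cdot)$ and $\Pi(\theta,\theta')=\prod_iJ_{\widetilde X_i}(\theta,\theta')$. Let $\pi_+$ and $\xi_+$ be associated with $F+\widetilde F$.

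The $m+k$ midpoint gaps at $(\theta,\theta')$ are nonnegative, and their sum $\Sigma$ is at most $\xi_+(\theta)+\xi_+(\theta')$. Their $k$th elementary symmetric polynomial is at most $\Sigma^k/k!\le(2/\beta)^ke^{\beta\Sigma/2}$. Exchangeability, Lemma \ref{lem:gibbs}(a) and $\binom{m+k}k\ge(n/k)^k$ give
\begin{equation}\label{eq:upper}
\E\,\pi_+^{\otimes2}(\Pi)\le\big(8k/(n\beta)\big)^k=(32K\lambda k\rho/n)^k .
\end{equation}

For a lower bound, condition on $X_1,\dots,X_m$ and suppose that $\rho/2<D\le\rho$. Fix $\theta,\theta'\in A$ with $|\theta-\theta'|\ge D/2$; note that $D/2\ge1/n$. Under a new law $\widetilde\pr$, let the $\widetilde X_i$ be i.i.d. with density $J(\theta,\theta')/\E J(\theta,\theta')$ relative to the law of $X$. By (A.2) and (A.3), every slope satisfies $\widetilde\E e^{G/\lambda}\le2K^2$, and hence $\widetilde\E G^2\le2K^2\lambda^2$. Thus $\widetilde\E\ip{\dot l(\widetilde X_1,z)}v^2\le4K^2\lambda^2$ for unit $v$. With $\widetilde g=\sum_i\dot l(\widetilde X_i,z)$, we obtain
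\[
\widetilde\E|\widetilde g|^2\le4K^2\lambda^2(k^2+kd)\le8K^2\lambda^2k^2,\qquad
\widetilde\E|\widetilde F(\theta)+\widetilde F(\theta')-2\widetilde F(z)|\le3K\lambda kD .
\]
By Markov's inequality and $4K\lambda\beta D\le1$, with $\widetilde\pr$-probability at least $1/2$,
\[
\beta|\widetilde g|D\le3k/2\qquad\text{and}\qquad\beta\{\widetilde F(\theta)+\widetilde F(\theta')-2\widetilde F(z)\}\le3k .
\]
Convexity of $F$ gives $|\eta-z|\le D\{1+\beta\xi(\eta)/(3k)\}$ for all $\eta\in\Omega$. So, on this event,
\[
-\beta\{\widetilde F(\eta)-\widetilde F(z)\}\le\beta|\widetilde g|\,|\eta-z|\le3k/2+\beta\xi(\eta)/2 .
\]
By Lemma \ref{lem:gibbs}(a), $\pi(e^{-\beta(\widetilde F-\widetilde F(z))})\le e^{3k/2}2^d$. Hence $R=d\pi_+/d\pi$ satisfies $R(\theta)R(\theta')\ge e^{-6k}4^{-d}$ on this event. Integrating out the new observations and using (A.2),
\[
\E[\Pi(\theta,\theta')R(\theta)R(\theta')\mid X_1,\dots,X_m]=\{\E J(\theta,\theta')\}^k\,\widetilde\E[R(\theta)R(\theta')]\ge(c\rho^2)^k .
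\]
By Lemma \ref{lem:gibbs}(b), such pairs $(\theta,\theta')$ have $\pi^{\otimes2}$-mass at least $e^{-5k}$. So $\E\,\pi_+^{\otimes2}(\Pi)\ge(c\rho^2)^k\,\pr\{\rho/2<D\le\rho\}$, and \eqref{eq:upper} yields \eqref{eq:shell}.

\textbf{Step 2}. Take $\rho=C_0\lambda k/n$, with $C_0\ge4$ so large that the bound in \eqref{eq:shell} is at most $e^{-k}$. Put $x_j=D(2^jk,2^j\rho)/(2^j\rho)$. Then $x_{j+1}\ge x_j/2$, and $x_j\to0$ because $\Omega$ is bounded. If some $x_j$ with $j\ge0$ exceeds $1$, a later term must lie in $(1/2,1]$. By \eqref{eq:shell}, this has probability at most $\sum_{j\ge1}e^{-2^jk}\le e^{-k}$. Otherwise, $2^j\rho<|\theta-z|\le2^{j+1}\rho$ implies
\[
\xi(\theta)>4^j\cdot12K\lambda k\rho\ge(3K/C_0)\,n|\theta-z|^2 .
\]
This proves (a).

\textbf{Step 3}. By convexity,
\begin{equation}\label{eq:zero}
\xi(0)\le\Big|\sum_{i\le m}g(X_i)\Big|\,|z| .
\end{equation}
Bernstein's inequality and a union bound over $\mathcal N$ give $|\sum_ig(X_i)|\le C\sqrt{nk}$ with probability at least $1-e^{-k}$. Together with \eqref{eq:growth}, this gives $|z|\le C_1\sqrt{k/n}$. For small $c_1$ we have $|z|+C_0\lambda k/n<1/(8\lambda)$, so $\xi>0$ on the boundary of $\Omega$. By convexity, $F>F(z)$ on $\Theta\setminus\Omega$. This proves (b).
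\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
\textbf{Step 1. Reduction to a Gibbs average}. Fix a unit vector $u$. We take $k=2d$ for (i) and $k=\lceil2d+12t+4\log n\rceil$ for (ii). Put
\[
M=\max(C_0,136/c_0),\qquad\rho=M\lambda k/n,\qquad\beta=1/(4\lambda\rho).
\]
If the constant $c$ in the theorem is small, then $1/n\le\rho\le1/(32\lambda)$.

Let $z,\xi,\pi$ be associated with $F=\sum_{i\le n}l(X_i,\cdot)$, and put $y(\theta)=|\theta-z|/\rho$. Let $\kappa$ be the least integer $j\ge1$ such that $\xi(\theta)\ge c_0n|\theta-z|^2$ whenever $y(\theta)>j$. Lemma \ref{lem:growth}(a), with $jk$ in place of $k$, gives $\pr(\kappa>j)\le e^{-jk}$. If $y>\kappa$, then $\beta\xi/2\ge17ky^2$. So Lemma \ref{lem:gibbs}(a) gives
\begin{equation}\label{eq:tail}
\pi(e^{8ky^2};y>j)\le e^{-8kj^2}\quad(j\ge\kappa),\qquad\pi(y^2)\le\kappa^2+1 .
\end{equation}
Write $q=q_\rho$, $Q(\theta)=\E q(X,\theta)$, $\bar q=q-Q$, and
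\[
S=\frac1n\sum_{i=1}^n\pi\big(\bar q(X_i,\cdot)\big).
\]
Since $|q(x,\cdot)|\le2\Lip(x)$ on $\Omega$, the variables $\sup_\Omega|\bar q(X,\cdot)|$, $S$ and $|Z|$ have $L_2$ norm at most $Cd$.

Suppose that $z$ minimizes $F$ over $\Theta$. Then $F(\theta+\rho u)-F(\theta)\ge-\xi(\theta)$. Lemma \ref{lem:gibbs}(a) and Jensen's inequality give $\pi(\xi)\le6\lambda d\rho$. Therefore
\[
S+\pi(Q)+\ip Zu\ge-\pi(\xi)/(n\rho)\ge-6\rho .
\]
Bounding $\pi(Q)$ by (A.4) and \eqref{eq:tail}, we obtain in this case
\begin{equation}\label{eq:reduce}
-\ip{z+Z}u\le S+C(\kappa^2\rho+\lambda|z|^2).
\end{equation}

\textbf{Step 2. Removing one observation}. Let $z',\pi',y',\kappa'$ be defined in the same way from $F-l(X_1,\cdot)$, and let $\E_1$ denote integration over $X_1$ only. Then
\[
\frac{d\pi}{d\pi'}=\frac w{\pi'(w)},\qquad w(\theta)=\exp[-\beta\{l(X_1,\theta)-l(X_1,z')\}] .
\]
Put $\mathcal A_j=\{\kappa'\le j,\ \Lip(X_1)\le16\lambda kj\}$. On $\mathcal A_j$ we have $|\log w|\le4kjy'$. By \eqref{eq:tail} for $\pi'$, it follows that $\pi'(w;y'>j)\le e^{-8kj^2}$ and $\pi'(w)\ge e^{-4kj^2}/2$. Hence
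\begin{equation}\label{eq:far}
\pi(y'>j)\le e^{-kj}\quad\text{on }\mathcal A_j .
\end{equation}

Let $\nu$ be the probability proportional to $e^{k\ip\theta u/\rho}\pi'(d\theta)$. Define
\[
\Lambda(\theta)=G_{X_1}(\theta,z')/\lambda,\qquad V=\pi'(e^\Lambda)+\nu(e^\Lambda)+e^{|\ip{g(X_1)}u|/\lambda}\ge3 .
\]
The objects $z',\pi',\nu$ do not depend on $X_1$. So, for $a,b$ not depending on $X_1$, (A.1), (A.3) and Fubini's theorem give
\begin{equation}\label{eq:V}
\E_1V\le8,\qquad\E_1[J_{X_1}(a,b)V]\le4K(|a-b|^2+n^{-2}).
\end{equation}
Let $\mu$ be either $\pi'$ or $\nu$, and work on $\mathcal A_1$. Then $d\mu/d\pi'\le2e^{k+ky'}$, so \eqref{eq:tail} shows that $\mu(y'>1)$ and $\mu(w;y'>1)$ are at most $1/2$. On $\{y'\le1\}$ we have $|\log w|\le\Lambda/4$, and Jensen's inequality gives $\mu(e^{\Lambda/4})\le V^{1/4}$. Also $\mu(w)\,\mu(w^{-1};y'\le1)\ge\mu(y'\le1)^2$ by the Cauchy--Schwarz inequality. Thus
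\begin{equation}\label{eq:norm}
\tfrac14V^{-1/4}\le\mu(w)\le2V^{1/4}\quad\text{on }\mathcal A_1 .
\end{equation}

Put $\delta(\theta)=|\bar q(X_1,\theta)-\bar q(X_1,z')|$. The two diagonals of a parallelogram have the same midpoint, so
\[
\rho\{q(x,\theta)-q(x,z')\}=J_x(\theta+\rho u,z')-J_x(\theta,z'+\rho u).
\]
If $y'(\theta)\le1$, both diagonals have length at most $2\rho$. By (A.1), (A.3) and \eqref{eq:V}, we then have $\E_1[\delta(\theta)(e^{\Lambda(\theta)}+V)]\le C\rho$. On $\mathcal A_1$ and for $y'\le1$, \eqref{eq:norm} gives $V^{1/4}\,d\pi/d\pi'\le4e^{\Lambda/4}V^{1/2}\le2(e^\Lambda+V)$. Integrating with respect to $\pi'$,
\begin{equation}\label{eq:near}
\E_1\big[V^{1/4}\,\pi(\delta;y'\le1);\mathcal A_1\big]\le C\rho .
\end{equation}

\textbf{Step 3. Proof of (i)}. Here $k=2d$. Exchangeability and $\E_1\bar q(X_1,z')=0$ give $|\E S|\le\E\pi(\delta)$. Let $\delta_j$ be the supremum of $\delta$ over $\{\theta\in\Omega:y'\le j+1\}$. Since $y'\le1/(4\lambda\rho)$ on $\Omega$, \eqref{eq:far} gives
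\[
\pi(\delta)\le\pi(\delta;y'\le1)1_{\mathcal A_1}+2\sum_{1\le j\le1/(4\lambda\rho)}\delta_j\,(e^{-kj}+1_{\mathcal A_j^c}).
\]
Subtract from $l(X_1,\cdot)$ a supporting affine function at $z'$. This does not change the differences $q(X_1,\theta)-q(X_1,z')$. The resulting function is convex and nonnegative. On the ball of radius $(j+2)\rho$ about $z'$, it is bounded by its maximum over $z'+2(j+2)\rho\,\mathcal N$. Hence $\delta_j\le U_j+\E_1U_j$, where
\[
U_j=\frac2\rho\sum_{v\in\mathcal N}J_{X_1}\big(z'+2(j+2)\rho v,\ z'-2(j+2)\rho v\big).
\]
All these points lie in $\mathbb B$. Now use (A.3), \eqref{eq:lip} with $kj$ in place of $k$, and the independence of $(z',\kappa')$ and $X_1$. They give
\[
\E[\delta_j(e^{-kj}+1_{\mathcal A_j^c})]\le C5^dj^2\rho\,e^{-kj}\le Cj^2e^{-2(j-1)}\rho .
\]
Summing over $j$ and using \eqref{eq:near}, we get $|\E S|\le C\rho$.

Let $\mathcal G_*$ be the event of Lemma \ref{lem:growth}(b) for the integer $\lfloor c_1n/\lambda^2\rfloor$. If $c$ is small, then $\mathcal G_*\subset\mathcal E$ and $\pr(\mathcal G_*^c)\le2e^{-c_1n/(2\lambda^2)}\le2n^{-2}$. By \eqref{eq:zero}, $|z|\le\kappa\rho+|Z|/c_0$. Since $\E\kappa^2\le C$ and $\E|Z|^2\le Cd/n$, this gives $\lambda\E|z|^2\le C\rho$.

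Integrate \eqref{eq:reduce} over $\mathcal G_*$. By the Cauchy--Schwarz inequality, $\mathcal G_*^c$ contributes at most $Cd/n$ to the expectations of $S$ and $\ip{z+Z}u$. Since $\E Z=0$, we obtain $-\ip{\E z}u\le C\rho$. As $u$ is arbitrary, $|\E z|\le C\rho$. Finally, $|\widehat\theta-z|\le\kappa\rho$ on $\mathcal G_*$, and (i) follows.

\textbf{Step 4. A covariance inequality}. From now on $k=\lceil2d+12t+4\log n\rceil$. Put $r=\max(M,C_1)\sqrt{k/n}$, so that $\rho\le r\le1/(8\lambda)$, and put $v=\lambda r/n$. Define
\[
f=-\ip Zu-\frac\rho k\log\pi\big(e^{k\ip\cdot u/\rho}\big).
\]
This symmetric statistic will approximate $-\ip{\widehat\theta+Z}u$, but one observation moves it only by about $\lambda/n$. Indeed, define $f'$ by replacing $\pi$ with $\pi'$ and $Z$ with $Z-g(X_1)/n$. Then \eqref{eq:norm} gives, on $\mathcal A_1$,
\begin{equation}\label{eq:diff}
|f-f'|=\Big|\frac{\ip{g(X_1)}u}n+\frac\rho k\log\frac{\nu(w)}{\pi'(w)}\Big|\le C_2\frac\lambda n\log V .
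\end{equation}
Let $h:\R\to[1,e^{k/4}]$ be such that $\log h$ is $\gamma$-Lipschitz, where $\gamma\le n/(4C_2\lambda)$. We claim that
\begin{equation}\label{eq:stein}
|\E[S\,h(f)]|\le C(\rho+\gamma v)\,\E h(f).
\end{equation}
Call a term negligible if it is at most $Cde^{-k/4}$ in absolute value; such a term is at most $C\rho$. By the Cauchy--Schwarz inequality, the integral of a variable of $L_2$ norm at most $Cde^{k/4}$ over an event of probability at most $4e^{-k}$ is negligible.

Put $\mathcal G'=\{\kappa'=1,\ |z'|\le r\}$ and $\mathcal A=\mathcal G'\cap\mathcal A_1$. By Lemma \ref{lem:growth}(b) and \eqref{eq:lip}, $\pr(\mathcal A^c)\le4e^{-k}$. On $\mathcal A$, \eqref{eq:diff} gives
\begin{equation}\label{eq:h}
V^{-1/4}\le\frac{h(f)}{h(f')}\le V^{1/4},\qquad|h(f)-h(f')|\le C\frac{\gamma\lambda}nV\,h(f').
\end{equation}
By exchangeability, $\E[Sh(f)]=\E[\pi(\bar q(X_1,\cdot))h(f)]$. Also $\E[\bar q(X_1,z')h(f')]=0$. So, up to negligible terms, $|\E[Sh(f)]|$ is at most
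\begin{multline*}
\E\big[|\bar q(X_1,z')|\,|h(f)-h(f')|;\mathcal A\big]\\
+\E\big[\pi(\delta;y'\le1)h(f);\mathcal A\big]+\E\big[\pi(\delta;y'>1)h(f);\mathcal A\big].
\end{multline*}
On $\mathcal G'$, \eqref{eq:q} and \eqref{eq:V} give $\E_1[|\bar q(X_1,z')|V]\le Cr$. By \eqref{eq:h}, the first term is therefore at most $C\gamma v\,\E[h(f');\mathcal G']$. By \eqref{eq:near} and \eqref{eq:h}, the second is at most $C\rho\,\E[h(f');\mathcal G']$. The third is negligible by \eqref{eq:far}.

On $\mathcal G'$, the event $\mathcal A_1\cap\{V\le32\}$ has conditional probability at least $1/2$ given $X_2,\dots,X_n$. So \eqref{eq:h} gives $\E[h(f');\mathcal G']\le C\E h(f)$. This proves \eqref{eq:stein}.

\textbf{Step 5. Proof of (ii)}. Let $\mathcal G$ be the event of Lemma \ref{lem:growth}(b) for $F$ and $k$. On $\mathcal G$ we have $\kappa=1$ and $\lambda|z|^2\le C\rho$. By \eqref{eq:tail}, $\pi(e^{k\ip{\cdot-z}u/\rho})$ lies between $e^{-k}/2$ and $e^k+1$. With \eqref{eq:reduce}, this gives on $\mathcal G$
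\begin{equation}\label{eq:proxy}
|\widehat\theta-z|\le\rho,\qquad|f+\ip{z+Z}u|\le2\rho,\qquad f\le S+C\rho .
\end{equation}
Multiply the last inequality by $h(f)-1\ge0$. Since $|f|\le|Z|+1$, the contribution of $\mathcal G^c$ is negligible. Applying \eqref{eq:stein} to $h$ and to the constant $1$,
\[
\E[f\,(h(f)-1)]\le C_3(\rho+\gamma v)\,\E h(f).
\]
Choose $a=C_4(\rho+\sqrt{vt})$, $\gamma=t/a$ and $h(s)=\exp\{\gamma\min(s_+,3a)\}$. Then $h\le e^{3t}\le e^{k/4}$. For $C_4$ large, $\gamma\le n/(4C_2\lambda)$ and $C_3(\rho+\gamma v)\le a$. Therefore
\[
\E[(f-a)(h(f)-1)]\le a .
\]
The integrand is always at least $-ae^t$, and it is at least $2a(e^{3t}-1)$ when $f\ge3a$. Hence
\[
\pr(f\ge3a)\le\frac{1+e^t}{2(e^{3t}-1)}\le\frac{e^{-t}}3 .
\]
Apply this to $u$ and to $-u$, and use \eqref{eq:proxy} and $\pr(\mathcal G^c)\le2e^{-k}\le e^{-t}/3$. With probability at least $1-e^{-t}$, the minimizer exists and $|\ip{\widehat\theta+Z}u|\le3a+3\rho\le C\varepsilon_n(t)$.
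\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mle}]
By an affine change of parameter, take $\theta^*=0$ and $I$ equal to the identity. In this proof $\lambda$ stands for $C_*(\log n)^{1/\alpha}$, where $C_*=C_*(K)$ is large. We verify (A.1)--(A.4) with constants that do not depend on $C_*$; Theorem \ref{thm:gen} then applies. The smoothness of the risk will come from the fact that densities integrate to one.

Put $\ell_\theta=l(X,\theta)-l(X,0)$, so that $\E e^{-\ell_\theta}=1$. For $m,m+v\in4\mathbb B$ and $U=\ell_{m+v}-\ell_m$, we have $\E[e^{-\ell_m}(e^{-U}-1)]=0$. Taylor's formula, H\"older's inequality and (C.2) give
\begin{equation}\label{eq:bartlett}
\E[e^{-\ell_m}U]=\E[e^{-\ell_m}(e^{-U}-1+U)]=\tfrac12\E U^2+O(|v|^2/\lambda).
\end{equation}
For $a,b\in4\mathbb B$, take $m=(a+b)/2$, $v=(b-a)/2$ and $U_\pm=\ell_{m\pm v}-\ell_m$. Adding the two instances of \eqref{eq:bartlett},
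\begin{equation}\label{eq:gap}
\E[e^{-\ell_m}J(a,b)]=\tfrac12\E(U_+^2+U_-^2)+O(|v|^2/\lambda)\le C|a-b|^2 .
\end{equation}

\emph{Condition} (A.1). The exponential bound follows from (C.2). With $m=0$, \eqref{eq:bartlett}, \eqref{eq:gap} and \eqref{eq:q} show that both $L(\theta)$ and $\E B_X(\theta)$ are $O(|\theta|^2)$. Their difference is $\ip{\E g(X)}\theta$, so $\E g(X)=0$.

\emph{Condition} (A.3). Let $a,b,a',b'\in4\mathbb B$. The event $\mathcal R=\{|\ell_m|>4\}\cup\{G(a',b')>\lambda\}$ has probability at most $4e^{-(\lambda/K)^\alpha}$. For large $C_*$, H\"older's inequality gives
\begin{equation}\label{eq:rare}
\E\big[J(a,b)\,(e^{-\ell_m}+e^{G(a',b')/\lambda});\mathcal R\big]\le n^{-2}/32 .
\end{equation}
Outside $\mathcal R$ we have $e^{G(a',b')/\lambda}\le e^5e^{-\ell_m}$. So \eqref{eq:gap} proves (A.3), even on $4\mathbb B$.

\emph{Condition} (A.2). Let $a,b\in\mathbb B$, $s=|v|$ and $u=v/s$. Then $U_+/s=\ip{g(X)}u+q_s(X,m)$. By \eqref{eq:q} with $r=1/\lambda$, we have $\|q_s(X,m)\|_1\le C/\lambda$. By (C.2), $\|q_s(X,m)\|_4\le C$. Interpolation gives $\|q_s(X,m)\|_2\le C\lambda^{-1/3}$. Since $\|\ip{g(X)}u\|_2=1$, the left side of \eqref{eq:gap} is at least $s^2/4=|a-b|^2/16$ for large $C_*$. If $|a-b|\ge1/n$, \eqref{eq:rare} now gives $\E J(a,b)\ge e^{-4}|a-b|^2/32$.

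\emph{Condition} (A.4). Let $U=\ell_{\theta+su}-\ell_\theta$. By \eqref{eq:bartlett}, $\E[e^{-\ell_\theta}U]=O(s^2)$. Expanding $e^{-\ell_\theta}$ gives $\E U/s=\E[U\ell_\theta]/s+O(s+|\theta|^2)$. Since $I$ is the identity,
\[
\E[U\ell_\theta]/s=\ip\theta u+\E[\ip{g(X)}uB_X(\theta)]+\E[q_s(X,\theta)\ell_\theta].
\]
Use \eqref{eq:q} with $r=|\theta|+s$, then (A.3) on $4\mathbb B$ and $G\le\lambda e^{G/\lambda}$. In absolute value, the last two terms are at most $C\lambda(|\theta|^2+n^{-2})$ and $C\lambda|\theta|(|\theta|+s)$. Since $\lambda|\theta|\le1$ and $1/n\le s\le2/\lambda$, both are $O(s+\lambda|\theta|^2)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
The variable $\zeta=u^\top I^{-1}g(X)/\sigma_u$ is centred, has variance one, and satisfies $\|\zeta\|_{\psi_1}\le C$. So $\E|\zeta|^j\le j!\,C^{j-2}/2$ for $j\ge2$. Bernstein's inequality \cite[Theorem 2.10]{BLM} gives $|u^\top I^{-1}Z|\le\sigma_u(\sqrt{2t/n}+Ct/n)$ with probability at least $1-2e^{-t}$. With \eqref{eq:exp}, this proves the first claim. The second follows from \eqref{eq:exp} with $t=\log n$, the Berry--Esseen theorem for $\zeta$, and the boundedness of $\varphi$.
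\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(a) Consider Gaussian linear regression with unknown variance and a standard normal design $W\in\R^{d-1}$. Write $\theta=(\eta,\omega)$ with $\omega>0$, and, up to an additive constant,
\[
l((W,Y),\theta)=\tfrac12(\omega Y-W^\top\eta)^2-\log\omega,\qquad\theta^*=(0,1).
\]
Then $I=\mathrm{diag}(1,\dots,1,2)$. Each increment of $l$ is a product of two Gaussian linear forms plus a constant, so (C.2) holds with $\alpha=1$ and an absolute $K$. The variable $n/\widehat\omega^2$ has the law $\chi^2_{n-d+1}$. Hence $\sqrt{2n}(\widehat\omega-1)\to N(b/\sqrt2,1)$, and Jensen's inequality gives $\E\widehat\omega-1\ge(d-1)/(2n)$. Since $\E\widehat\omega^2$ is bounded, restriction to $\mathcal E$ changes this expectation by $o(1/n)$.

(b) Let $\Theta=[-1/2,1/2]$, $\theta^*=0$, $h=n^{-1/3}$ and $\lambda=(\log n)^{1/\alpha}$. The sample space is the disjoint union of $[0,h]$ and a copy of $\R$, with Lebesgue measure. Define
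\[
p(y,\theta)=\frac{e^{-\lambda|\theta-y|}}{8\lambda}\quad(y\in[0,h]),\qquad p(x,\theta)=\{1-m(\theta)\}\varphi(x-\theta)\quad(x\in\R),
\]
where $m(\theta)=\int_0^hp(y,\theta)\,dy$. Then $m\le h/\lambda$, $|m'|\le h$, and $m''=\lambda^2m-\frac141_{[0,h]}$ almost everywhere. So, for large $n$, $l$ is convex on both parts. The part $[0,h]$ has slope at most $\lambda$ and probability at most $n^{-1/3}$. Thus (C.2) holds with an absolute $K$. Also $I\to1$, so $\mathcal E$ is sure.

We have $L'(0)=0$ and, almost everywhere,
\begin{align*}
L''(\theta)&=\{1-m(0)\}\Big\{1+\frac{m''}{1-m}+\frac{m'^2}{(1-m)^2}\Big\}+\frac14e^{-\lambda\theta}1_{[0,h]}(\theta),\\
\E\dot l(X,\theta)^2&=\lambda^2m(0)+\{1-m(0)\}\Big\{1+\Big(\theta+\frac{m'}{1-m}\Big)^2\Big\}.
\end{align*}
Put $\sigma^2(\theta)=\mathrm{Var}\,\dot l(X,\theta)$. Both $L''$ and $\sigma^2$ equal $1+o(1)$ uniformly on $\Theta$. For $|\theta|<h$ the formulas give
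\[
L''(\theta)=L''(0-)-\lambda\theta_+/4+O(\lambda^2h|\theta|),\qquad\sigma^2(\theta)=\sigma^2(0)+O(h|\theta|).
\]
So $R=L'/\sigma$ satisfies $R(\theta)=(1+o(1))\theta$ on $\Theta$, and $R(s)+R(-s)=-(\frac18+o(1))\lambda s^2$ on $[0,h]$, both uniformly.

By convexity, $\pr(\widehat\theta>s)$ lies between $\pr\{\sum_i\dot l(X_i,s)<0\}$ and $\pr\{\sum_i\dot l(X_i,s)\le0\}$, and similarly for $\pr(\widehat\theta<-s)$. We use the nonuniform Berry--Esseen bound \cite[Chapter 5]{Petrov}: for an i.i.d. sum with bounded standardized third absolute moment, the error of the normal approximation at $y$ is $O(n^{-1/2}(1+|y|)^{-3})$. Integrating over $s$,
\[
\E\widehat\theta=\int_0^{1/2}\big\{\Phi(-\sqrt nR(s))-\Phi(\sqrt nR(-s))\big\}\,ds+O(1/n).
\]
The range $s>h$ contributes $o(1/n)$. By the mean value theorem, the range $s\le h$ contributes $(\frac18+o(1))\frac\lambda n\int_0^\infty y^2\varphi(y)\,dy=(\frac1{16}+o(1))\frac\lambda n$.
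\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:reg}]
The eigenvalues of $H$ lie in $[1/K,C]$. So, at the cost of changing $K$, we may take $\theta^*=0$ and $H$ equal to the identity. Now $G(a,b)\le|W^\top(a-b)|/|a-b|$, and this bound depends on $W$ only. Also $\E[J(a,b)\mid W]\le K\{W^\top(a-b)\}^2/4$. These facts give the exponential bound in (A.1). With the Cauchy--Schwarz inequality, they give (A.3) for every sufficiently large constant $\lambda$.

The vector $\E g(X)$ is a subgradient of the differentiable function $L$ at its minimizer, so it vanishes. In operator norm, $\nabla^2L(\theta)$ differs from the identity by at most $K\sup_{|v|=1}\E[|W^\top\theta|(W^\top v)^2]\le C|\theta|$. This gives (A.2) and (A.4) for a large constant $\lambda$, and Theorem \ref{thm:gen} applies.

For the quantile loss, $\E g(X)g(X)^\top\succeq\min(\tau,1-\tau)^2\,\E WW^\top\succeq\min(\tau,1-\tau)^2H/K$. So Lyapunov's theorem applies to $u^\top H^{-1}Z$, and its standard deviation is of order $\sigma_u/\sqrt n$. If $d^2=o(n)$, then $\sqrt n\,\varepsilon_n(\log n)\to0$, and \eqref{eq:exp} completes the proof.
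\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Bai} Bai, Y., Mei, S., Wang, H. and Xiong, C. (2021). Understanding the under-coverage bias in uncertainty estimation. \emph{NeurIPS} 34.
\bibitem{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem{CVC} Chao, S.-K., Volgushev, S. and Cheng, G. (2017). Quantile processes for semi and nonparametric regression. \emph{Electron. J. Stat.} 11.
\bibitem{Chatterjee} Chatterjee, S. (2007). Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields} 138.
\bibitem{Dwork} Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. \emph{STOC}.
\bibitem{ElK} El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA} 110.
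\bibitem{HPTZ} He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. \emph{J. Econometrics} 232.
\bibitem{HeShao} He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. \emph{J. Multivariate Anal.} 73.
\bibitem{KV} Kalai, A. T. and Vempala, S. (2006). Simulated annealing for convex optimization. \emph{Math. Oper. Res.} 31.
\bibitem{Mardia} Mardia, K. V., Southworth, H. R. and Taylor, C. C. (1999). On bias in maximum likelihood estimators. \emph{J. Statist. Plann. Inference} 76.
\bibitem{MT} McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. \emph{FOCS}.
\bibitem{Miao} Miao, Y. (2010). Concentration inequality of maximum likelihood estimator. \emph{Appl. Math. Lett.} 23.
\bibitem{Niemiro} Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. \emph{Ann. Statist.} 20.
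\bibitem{PanZhou} Pan, X. and Zhou, W.-X. (2021). Multiplier bootstrap for quantile regression: non-asymptotic theory under random design. \emph{Inf. Inference} 10.
\bibitem{Petrov} Petrov, V. V. (1995). \emph{Limit Theorems of Probability Theory}. Oxford University Press.
\bibitem{Portnoy} Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16.
\bibitem{Spokoiny} Spokoiny, V. (2024). Finite sample expansions and risk bounds in high-dimensional SLS models. arXiv:2404.14227.
\bibitem{Talagrand} Talagrand, M. (2011). \emph{Mean Field Models for Spin Glasses, Volume I}. Springer.
\bibitem{Welsh} Welsh, A. H. (1989). On M-processes and M-estimation. \emph{Ann. Statist.} 17.
\bibitem{YLW} Yang, X., Liu, X. and Wei, H. (2022). Concentration inequalities of MLE and robust MLE. arXiv:2210.09398.
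\end{thebibliography}

\end{document}
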